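# An exact square-root law for Erlang's formulas, and a five-sixths rule for duopolies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competition between congestible services is driven by statistical economies of scale, which are usually quantified by an asymptotic square-root rule. We prove an exact version of this rule. Fix the blocking probability of an Erlang-B system, or the waiting probability of an Erlang-C system, with the standard extension to real server counts. Then the square of the mean number of idle servers is a *complete Bernstein function* of the offered load. For Erlang-B, this yields a convergent continued fraction for the required number of servers, and a scaling limit recovers the free infinite divisibility of the normal law.

We apply the law to the constant sum coalition formation game of Singhal, Kavitha and Nair, and to its analogue in which customers equalise the probability of waiting. Servers are identical, and only mergers and splits may block. For all capacities and all feasible market sizes, every duopoly whose larger coalition holds at most five sixths of the market is stable. This holds for all payoff divisions under imperfect assessment, and for the proportional division under perfect assessment. The constant cannot be raised above $(2+\sqrt2)/4\approx0.854$.

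*Subject Classification:* Games: Cooperative; Queues: Markovian, Multichannel

*Area of Review:* Stochastic Models

## 1. Introduction

A large service system needs proportionally less spare capacity than a small one to offer the same quality. Independent providers therefore gain by pooling their servers. The usual measure of this gain is the square-root rule: a load $a$ calls for about $a+\beta\sqrt a$ servers, where $\beta$ depends on the quality target. The rule is a limit theorem for large loads.

Singhal et al. (2023) ask what pooling does to a market in which customers move to whichever provider serves them best. In their game, Erlang-B providers form coalitions that compete for a fixed stream of requests. Apart from one corner case, only duopolies survive mergers and splits. The authors identify the stable duopolies as the market size tends to zero or infinity. Between these limits, their sufficient conditions cover two families: the larger coalition has no proper subcoalition with a majority of the servers, or it maximises the payoff per server.

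The difficulty at intermediate loads is that a dominant coalition faces two opposing effects when it expels a member. It loses some of its scale advantage, but it shares its revenue among fewer servers. To compare these effects, one needs to know how fast the advantage of size changes along a curve of constant service quality. This must be known for small systems as well as large ones, since either may occur in a duopoly.

In this paper, we determine the form of these curves. The square-root rule becomes an identity at every load, once offered load is replaced by carried load in its first term and $\beta^2$ is replaced by a Stieltjes function of the load. This identity leads to a stability criterion that involves only the market share.

### Our contributions

- We prove the exact square-root law for both of Erlang's formulas, at every target probability and with real server counts (Theorem 1). It gives economies of scale of every order: the successive derivatives of the required capacity alternate in sign.

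- We invert the Erlang-B formula by a continued fraction with recursively computable coefficients. It converges at every load, and its convergents are alternately upper and lower bounds (Theorem 2).

- In both queueing models, we show that a duopoly is stable whenever its larger coalition holds at most $5/6$ of the market (Theorem 3). Stability is against mergers and splits, with proportional payoffs if assessment is perfect. In an explicit family of large markets, the threshold is exactly $(2+\sqrt2)/4$ (Theorem 4).

- We deduce that, under imperfect assessment, random merge-and-split dynamics stop almost surely (Corollary 2).

### Related Literature

*Pooling and competition.* Cooperative queueing games with dedicated customers are studied by Anily and Haviv (2010), Özen et al. (2011) and Karsten et al. (2015), among others. They build on the efficiency of resource sharing (Smith and Whitt 1981). The competitive game and both blocking rules used here are due to Singhal et al. (2021, 2023). The 2021 paper also considers a dynamic version. The 2023 paper lists waiting models and dynamics as directions for further work.

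*Erlang's formulas.* Convexity properties are proved by Jagers and van Doorn (1986) and Harel (1990, 2011). Bounds on the inverse functions appear in Berezner et al. (1998) and Harel (2010). The square-root limits are established by Jagerman (1974) and Halfin and Whitt (1981), and refined by Janssen et al. (2008, 2011). The closest exact result that we know is D'Auria's (2012): the waiting probability decreases with the load under square-root staffing. This corresponds to the sign of the first derivative of the function $U$ in Theorem 1.

*Half-plane mappings.* Belinschi et al. (2011) proved that the normal law is freely infinitely divisible, using a Riccati equation to continue an inverse function to a half-plane. We borrow that general strategy. Our continuation follows a flow in the service level, in the spirit of Loewner's method. Their result for the normal law is a limiting case of Theorem 1.

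## 2. Model and Preliminaries

### 2.1. System model

Servers are identical, arrivals are Poisson, and the mean service time is one. We treat two models in parallel.

- In the *loss model* (Erlang-B), congestion is the blocking probability.
- In the *delay model* (Erlang-C, with exponential service), congestion is the probability of waiting.

Let $R(s,a)$ be the reciprocal of the congestion probability with $s$ servers and load $a$. Its standard extension to real $s$ (Jagerman 1974, Janssen et al. 2011) is

$$R(s,a)=\begin{cases}a\displaystyle\int_0^\infty(1+t)^se^{-at}\,dt=1+sG(s,a)&\text{(loss)},\\[3mm] a\displaystyle\int_0^\infty t(1+t)^{s-1}e^{-at}\,dt=1+(s-a)G(s,a)&\text{(delay)},\end{cases}\tag{1}$$

where

$$G(s,a)=\frac1a\int_0^\infty\Big(1+\frac ta\Big)^{s-1}e^{-t}\,dt=e^aa^{-s}\,\Gamma(s,a).\tag{2}$$

Letter subscripts on these functions denote partial derivatives. We have $R_s>0$ by (1), and $G_a=(1-s/a)G-1/a$ by (2). For fixed $s>0$, the function $R(s,\cdot)$ has negative derivative and falls from $\infty$ to $1$. It does so on $(0,\infty)$ in the loss model, and on $(0,s]$ in the delay model.

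Fix a congestion level $b=e^{-\theta}\in(0,1)$. The *required capacity* $S(a)=S(a,\theta)$ is the unique real solution $s$ of $R(s,a)=e^\theta$. It is an increasing bijection of $(0,\infty)$, and we denote its inverse by $A(s,\theta)$.

The fraction of load carried is $\gamma=1-b$ in the loss model and $\gamma=1$ in the delay model. By Little's law, the mean number of idle servers is

$$I(a)=S(a)-\gamma a.$$

At any solution of $R(s,a)=e^\theta$, with $I=s-\gamma a$, the formula for $G_a$ gives

$$h:=-\frac{R_a}{R}=\begin{cases}I/a&\text{(loss)},\\ I/a+(1-b)/I&\text{(delay)}.\end{cases}\tag{3}$$

Thus $A_\theta=-1/h$. Also, $I(a)>0$ for $a>0$, and $I(0+)=0$.

### 2.2. User behavior: Wardrop equilibrium

Provider $i\in\mathcal N=\{1,\dots,n\}$ owns $N_i$ servers. Write $N_C=\sum_{i\in C}N_i$ and $N=N_{\mathcal N}$. The market size is $\Lambda>0$. In the delay model, we always assume $\Lambda<N$.

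Given a partition $\mathcal P$ of the providers, each coalition pools its servers, and customers equalise congestion across coalitions. Coalition $C$ therefore receives the load

$$\lambda_C^{\mathcal P}=A(N_C,\theta),\qquad\text{where }\theta\text{ is the unique root of }\sum_{C\in\mathcal P}A(N_C,\theta)=\Lambda .$$

For real $k\in(0,N)$, let $\lambda(k)$ be the load of a coalition with $k$ servers that faces a single rival with $N-k$ servers. Its payoff per server is $\Psi(k)=\lambda(k)/k$.

### 2.3. Coalition formation game

We recall the definitions of Singhal et al. (2023). A *configuration* is a partition together with payoffs $\phi_i\ge0$ that satisfy $\sum_{i\in C}\phi_i=\lambda^{\mathcal P}_C$ for each $C\in\mathcal P$. Payoffs are *proportional* if $\phi_i=N_i\lambda_C^{\mathcal P}/N_C$ for $i\in C$.

A deviating coalition $Q$ anticipates the worst case, $\underline\lambda_Q=\min_{\mathcal P'\ni Q}\lambda_Q^{\mathcal P'}$. It must be a *merger* (a union of existing coalitions) or a *split* (a nonempty proper subset of one).

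**RB-PA rule (perfect assessment).** A merger or split $Q$ blocks if $\underline\lambda_Q>\sum_{i\in Q}\phi_i$.

**RB-IA rule (imperfect assessment).** Mergers block as above. A split $Q\subsetneq C$ blocks if

$$\underline\lambda_Q>\frac{N_Q}{N_C}\lambda_C^{\mathcal P}\qquad\text{and}\qquad\lambda_Q^{\hat{\mathcal P}}>\sum_{i\in Q}\phi_i,$$

where $\hat{\mathcal P}$ replaces $C$ by $Q$ and $C\setminus Q$.

A *duopoly* is a partition into two coalitions, and its *leader* is one with at least half the servers. We call a duopoly **stable** if it is unblocked under RB-IA for every payoff vector. By Lemma 1 below, this is equivalent to being unblocked under RB-PA with proportional payoffs.

## 3. An Exact Square-Root Law

Our main result describes the level curves of both formulas (proof in Appendix B). Complete Bernstein functions are reviewed in Appendix A.

**Theorem 1.** *Consider either model, and fix $b\in(0,1)$. Then $S$, $I$ and $I^2$ are complete Bernstein functions of the load. In particular, there are a constant $\beta\ge0$ and a positive measure $\sigma$ on $(0,\infty)$, depending only on $b$ and the model, such that for every $a>0$,*

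$$S(a)=\gamma a+\sqrt{a\,U(a)},\qquad U(a)=\beta^2+\int_0^\infty\frac{\sigma(dt)}{a+t}.\tag{4}$$

To identify $\beta$, let $M(x)=\int_0^\infty e^{xv-v^2/2}\,dv$. In the delay model, the limit of Halfin and Whitt (1981) gives $1+\beta M(\beta)=1/b$. Hence $I(a)\sim\beta\sqrt a$ with $\beta>0$, and no power of $I$ higher than the second is a Bernstein function. In the loss model, $\beta=0$, because $I$ is bounded by Theorem 2.

**Corollary 1.** *In either model, at fixed $b$, the following hold.*

1. *$(-1)^{j-1}S^{(j)}(a)\ge0$ and $(-1)^jU^{(j)}(a)\ge0$ for all $j\ge1$ and $a>0$.*
2. *For any positive loads, $I(a_1+\dots+a_m)^2\le I(a_1)^2+\dots+I(a_m)^2$.*

The first part follows by differentiating the integral representations. The second holds because $I(a)^2/a$ is nonincreasing. It says that idle capacity pools at least as well as the standard deviations of independent demands, however small the systems are.

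### 3.1. Inverting the Erlang-B formula

In the loss model, the representation can be computed (proof in Appendix C).

**Theorem 2.** *Consider the loss model, and put $z=1/b$. Then $I(a)=\int_0^\infty\frac{a}{a+t}\,\nu(dt)$, where $\nu$ is the unique measure on $[0,\infty)$ whose moments are the polynomials*

$$m_0=z-1,\qquad m_{j+1}=jz\,m_j+\frac{z^2}{2}\,\frac{d}{dz}\sum_{i=0}^jm_im_{j-i}.\tag{5}$$

*The Stieltjes continued fraction of these moments has positive coefficients $d_j$, and for every $a>0$,*

$$S(a)=(1-b)a+\cfrac{z-1}{1+\cfrac{d_1/a}{1+\cfrac{d_2/a}{1+\cdots}}}.\tag{6}$$

*Its convergents are alternately upper and lower bounds. The first coefficients are*

$$d_1=z^2,\qquad d_2=z(3z-1),\qquad d_3=\frac{z^2(11z-7)}{3z-1}.$$

### 3.2. The Gaussian limit

Theorem 1 contains the theorem of Belinschi et al. (2011) on the normal law. We include the short derivation to indicate the strength of the representation.

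In the loss model, $R(a+x\sqrt a,a)/\sqrt a\to M(x)$ as $a\to\infty$ (Jagerman 1974). Take $a=y^2/b^2$ and let $b\to0$. Monotonicity in $s$ gives

$$b\,I(y^2/b^2)\longrightarrow y\big(y+M^{-1}(1/y)\big)=:f(y^2).$$

The function $f$ is complete Bernstein, being a pointwise limit of such functions.

The Cauchy transform of the standard normal law at $iv$, $v>0$, is $-iM(-v)$. Its Voiculescu transform therefore equals $f(-\zeta^2)/\zeta$ at $\zeta=iy$ for large $y$. By (7) in Appendix A, this function is a nonnegative mixture of $1/\zeta$, $-\zeta$ and $\zeta/(\zeta^2-t)$ with $t>0$. Each of these maps the upper half-plane into the lower one. This is the criterion of Bercovici and Voiculescu (1993) for free infinite divisibility.

## 4. Stable Duopolies: Arbitrary Traffic

We now return to the game. The results of this section hold in both models and are proved in Appendix C. The first lemma reduces stability to the behaviour of $\Psi$. For the loss model, it is essentially contained in Singhal et al. (2023).

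**Lemma 1.**

1. *For $\emptyset\ne Q\subsetneq\mathcal N$, we have $\underline\lambda_Q=\lambda(N_Q)$. Only the partition $\{Q,\mathcal N\setminus Q\}$ attains this minimum.*
2. *$\Psi(k)>\Lambda/N$ if and only if $k>N/2$.*
3. *A duopoly $\mathcal P$ is stable if and only if $\Psi(N_Q)\le\Psi(N_C)$ whenever $\emptyset\ne Q\subsetneq C\in\mathcal P$. The same condition is equivalent to its being unblocked under RB-PA with proportional payoffs.*

### 4.1. The five-sixths rule

**Theorem 3.** *For any capacities and any market size (with $\Lambda<N$ in the delay model):*

1. *$\Psi'(k)>0$ at every $k\in(0,N)$ such that $\lambda(k)\le\frac56\Lambda$.*
2. *Every duopoly whose leader receives at most $\frac56\Lambda$ is stable.*

Thus a duopolist keeps raising its payoff per server by absorbing rival capacity, at least until it holds five sixths of the market. Any maximiser of $\Psi$ over real capacities holds more than that share.

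The constant is close to the best possible. Let $p^*=(2+\sqrt2)/4\approx0.8536$.

**Theorem 4.** *Consider $N$ single-server providers and $\Lambda=N-N^{2/3}$. Fix $p\in(1/2,1)$, and take a duopoly whose leader has $\lfloor pN\rfloor$ servers. As $N\to\infty$, the leader's market share tends to $p$. For all large $N$, the duopoly is stable if $p<p^*$ and is not stable if $p>p^*$.*

The largest constant that can replace $5/6$ in Theorem 3 therefore lies between $5/6$ and $p^*$.

### 4.2. Reaching a stable configuration

Consider the following process under RB-IA. As long as the configuration is blocked, one blocking coalition is selected. Given the past, each has probability at least $\varepsilon>0$ of being chosen. The selected coalition forms, and the other providers stay where they are. Payoffs are then reassigned in any way consistent with the new partition.

**Corollary 2.** *From any initial configuration, the process lasts more than $2nj$ steps with probability at most $(1-\varepsilon^{2n})^j$. Almost surely it ends in an unblocked duopoly configuration, unless it starts in an unblocked grand coalition.*

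## 5. Numerical Case Studies

**Required capacity.** The table shows the first four convergents of (6). In the first row, the exact value is $S=1$. The second row shows that 78 servers are necessary and sufficient for the stated target.

| $a$ | $b$ | Upper | Lower | Upper | Lower |
|---|---|---|---|---|---|
| 9 | 0.9 | 1.0111 | 0.9977 | 1.0004 | 0.9999 |
| 100 | 0.25 | 78.000 | 77.586 | 77.700 | 77.668 |

The early convergents are accurate when $ab^2$ is large. More terms are needed when it is small.

**A duopoly at moderate load.** Take seven single-server providers in the loss model, with $\Lambda\approx11.17$. Coalitions of five and two providers receive loads of about $8.44$ and $2.73$, at blocking probability $1/2$. The leader's share is about $76\%$, so Theorem 3 shows that the duopoly is stable.

Neither sufficient condition of Singhal et al. (2023) applies here. The leader has a proper subcoalition with a majority of the servers, and $\Psi(5)\approx1.687$ is smaller than $\Psi(6)\approx1.700$.

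## 6. Conclusions and Future Work

At fixed service quality, idle capacity in Erlang's two models is the square root of a complete Bernstein function of the load. This structure inverts the loss formula, and it gives a market share below which every duopoly is stable.

Several questions remain open. We have not closed the gap between $5/6$ and $p^*$, and we conjecture that $p^*$ is the right constant. We have also not proved that the set of stable duopolies grows with $\Lambda$, which Singhal et al. (2023) observe numerically. Finally, it would be useful to know whether Theorem 1 holds when quality is measured by the mean waiting time.

## Appendix A. Complete Bernstein functions

Let $\mathbb H$ be the open upper half-plane, and let $\mathbb K=\mathbb C\setminus(-\infty,0]$. A function $f$ on $(0,\infty)$ is a *complete Bernstein function* if

$$f(a)=\alpha_0+\alpha_1a+\int_{(0,\infty)}\frac a{a+t}\,\mu(dt),\tag{7}$$

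where $\alpha_0,\alpha_1\ge0$ and $\mu$ is a positive measure with $\int(1+t)^{-1}\mu(dt)<\infty$. Such a function is concave, with $\alpha_0=f(0+)$ and $\alpha_1=\lim_{a\to\infty}f(a)/a$. If it is not constant, it maps $\mathbb H$ into $\mathbb H$.

We use three facts from Schilling et al. (2012, Chapters 6 and 7).

- **(F1)** A nonnegative function on $(0,\infty)$ with a finite limit at zero is complete Bernstein if and only if it extends holomorphically to $\mathbb K$ with $\operatorname{Im}f\ge0$ on $\mathbb H$.
- **(F2)** If $f\not\equiv0$ is complete Bernstein, then so is $a/f(a)$.
- **(F3)** The class is closed under finite pointwise limits.

We also use the theorems of Stieltjes and Carleman (see Wall 1948).

- **(F4)** Let $\nu$ be a measure on $[0,\infty)$ with infinite support, whose moments are finite and satisfy $\sum_{j\ge1} m_j^{-1/(2j)}=\infty$. Then no other measure on $[0,\infty)$ has these moments. The Stieltjes continued fraction of $\int(1+\epsilon t)^{-1}\nu(dt)$ has positive coefficients. For each $\epsilon>0$, it converges to this integral, alternately from above and below.

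## Appendix B. Proof of Theorem 1

Formula (2) makes $G$, and hence $R$, holomorphic on $\mathbb C\times\mathbb K$. Identity (3) remains valid at complex solutions of $R(s,a)=e^\theta$ with $\theta>0$.

We give the system a complex number of servers $s\in\mathbb H$, and follow its load $A(s,\theta)$ as $\theta$ grows from zero. We then show that, at each time, the trajectories that are still in $\mathbb H$ cover $\mathbb H$ exactly once. Along a trajectory, we write $I=s-\gamma A$, and a dot denotes $d/d\theta$.

The first lemma concerns systems with a fixed ratio of servers to load. The substitution and the contour in its proof are classical in the study of the gamma function.

**Lemma 2.** *For $0<u\le1$ and $a\in\mathbb H$,*

$$\operatorname{Im}G(ua,a)<0<\operatorname{Im}\big(aG(ua,a)\big).$$

*In particular, $R(ua,a)$ is not real in the loss model. Moreover, $\operatorname{Re}G(a,a)>0$.*

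*Proof.* Let $t(v)$ be the inverse of the increasing map $t\mapsto t-u\log(1+t)$ on $(0,\infty)$. Put $f(v)=1/(1-u+t(v))$. For $a>0$, substitution gives

$$G(ua,a)=\int_0^\infty e^{-av}f(v)\,dv.$$

Since $t'=1+uf$, we have $f'=-f^2(1+uf)$. By induction, $(-1)^jf^{(j)}$ is a polynomial in $f$ with nonnegative coefficients. By Bernstein's theorem, $f$ is the Laplace transform of a nonzero positive measure $\mu$. This measure has no atom at zero, because $f(\infty)=0$. Hence

$$G(ua,a)=\int_{(0,\infty)}\frac{\mu(dx)}{a+x},$$

first for $a>0$ and then on $\mathbb K$. Both inequalities follow, and so does the statement about $R=1+uaG$.

For the last claim, take $\pi/2<\arg a<\pi$. By (2),

$$G(a,a)=\int e^{-a(t-\log(1+t))}\frac{dt}{1+t},$$

where the integral runs along the ray $\arg t=-\arg a$. The integrand is holomorphic in the lower half-plane. It decays exponentially at infinity in the sector $-\pi<\arg t\le-\arg a$. We may therefore move the ray to the curve

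$$1+t=\frac{\eta}{\sin\eta}\,e^{-i\eta},\qquad0<\eta<\pi .$$

On this curve, $t-\log(1+t)=-\ell(\eta)$, where $\ell(\eta)=1-\eta\cot\eta+\log(\eta/\sin\eta)>0$. Thus

$$G(a,a)=\int_0^\pi e^{a\ell(\eta)}\Big(\frac1\eta-\cot\eta-i\Big)\,d\eta .$$

Since $\ell(\eta)\sim\pi/(\pi-\eta)$ as $\eta\to\pi$, this expression extends continuously to $a<0$. There its real part is positive and its imaginary part is negative.

The function $\arg G(a,a)\in(-\pi,0)$ is bounded and harmonic on $\mathbb H$. Its boundary values on $\mathbb R\setminus\{0\}$ lie in $(-\pi/2,0]$. The Poisson representation gives $\arg G(a,a)>-\pi/2$ on $\mathbb H$. ∎

The next lemma starts the trajectories.

**Lemma 3.** *Locally uniformly in $s\in\mathbb H\cup(0,\infty)$, and for small $\theta>0$, the equation $R(s,A)=e^\theta$ has a solution $A(s,\theta)$ with the following properties.*

1. *It is holomorphic in $s$ near each such point, and for $s>0$ it is the function of Section 2.1.*
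2. *Let $\tilde A=\theta A$ in the loss model and $\tilde A=A$ in the delay model. Then $\tilde A$ is smooth up to $\theta=0$, and $\tilde A(s,0)=s$.*
3. *For $s\in\mathbb H$ and sufficiently small $\theta$, locally uniformly in $\mathbb H$,*
$$A\in\mathbb H,\qquad\operatorname{Re}I>0,\qquad\operatorname{Im}(I/A)<0.$$
*In the delay model, also $\operatorname{Im}I>0$.*

*Proof.* In the loss model, put $A=s/(\theta\zeta)$. The equation becomes

$$\zeta\int_0^\infty\Big(1+\frac{\theta\zeta t}s\Big)^{s-1}e^{-t}\,dt=\frac{e^\theta-1}\theta .$$

For $\zeta$ near $1$, the base of the power stays away from zero. The left side is therefore holomorphic in $(s,\zeta)$ and smooth in $\theta\ge0$. It equals $\zeta+\theta\zeta^2(s-1)/s+O(\theta^2)$. The implicit function theorem gives a unique solution near $1$, namely

$$\zeta=1+\Big(\frac1s-\frac12\Big)\theta+O(\theta^2).$$

Consequently, $I=\theta+O(\theta^2)$ and $I/A=\theta^2/s+O(\theta^3)$.

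In the delay model, $R(s,s)=1$ and $R_a(s,s)=-G(s,s)\ne0$. The implicit function theorem gives a unique solution near $s$, and

$$I=\frac\theta{G(s,s)}+O(\theta^2),\qquad\frac IA=\frac\theta{sG(s,s)}+O(\theta^2).$$

The required signs follow from Lemma 2 with $u=1$.

In both models, uniqueness shows that the solution is real for real $s$. ∎

For $s\in\mathbb H$, continue this solution by the differential equation

$$\dot A=\frac{R(s,A)}{R_a(s,A)}=-\frac1h\tag{8}$$

in the open set $\{a\in\mathbb H:R_a(s,a)\ne0\}$. The continuation preserves $R(s,A)=e^\theta$. Let $(0,T(s))$ be its maximal interval of existence. By standard dependence on parameters, the set

$$\Omega_\theta=\{s\in\mathbb H:T(s)>\theta\}$$

is open, and $A(\cdot,\theta)$ is holomorphic on it.

**Lemma 4.** *Let $s\in\mathbb H$.*

1. *On $(0,T(s))$, we have $\arg s<\arg A$, and $\operatorname{Im}A$ is decreasing. In the delay model, $\operatorname{Im}I$ is positive and increasing.*
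2. *On $(0,T(s))$, we have $|s|\le\max\{4,\,2e^\theta|A|\}$.*
3. *If $T(s)<\infty$, then $\operatorname{Im}A\to0$ as $\theta\uparrow T(s)$.*

*Proof of part 1.* Note that $\operatorname{Im}(s/A)=\operatorname{Im}(I/A)$, and that this quantity is initially negative. Consider the initial interval on which it stays negative.

In the loss model, $\operatorname{Im}h<0$ on this interval by (3). In the delay model, the same holds as long as $\operatorname{Im}I>0$. But then $\dot I=1/h\in\mathbb H$, so $\operatorname{Im}I$ increases and stays positive. In both models, (8) shows that $\operatorname{Im}A$ decreases on the interval.

Suppose that the interval ends at a time $\theta_1<T(s)$. At that time, $u=s/A$ is real, and it is positive because $s,A\in\mathbb H$.

- In the loss model, Lemma 2 excludes $u\le1$, since $R(s,A)$ is real. So $Ah=(u-\gamma)A\in\mathbb H$.
- In the delay model, $I=(u-1)A\in\mathbb H$ forces $u>1$. So $Ah=I+(1-b)/(u-1)\in\mathbb H$.

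In both cases, at time $\theta_1$,

$$\frac d{d\theta}\arg A=\operatorname{Im}\frac{-1}{Ah}>0.$$

This is impossible, since $\arg A-\arg s$ is positive before $\theta_1$ and vanishes at $\theta_1$.

*Proof of part 2.* Let $|s|>4$. Whenever $|A|\le|s|/2$, we have $|I|\ge|s|/2\ge\max\{2,|A|\}$. Then $|Ah|\ge1$ by (3), so $|\dot A/A|\le1$. Since $|A|>|s|/2$ initially, it follows that $|A|\ge e^{-\theta}|s|/2$.

*Proof of part 3.* Suppose that $T=T(s)<\infty$ and that $\operatorname{Im}A$ has a positive limit. On $[T/2,T)$, the value $\gamma$ is bounded away from zero, and $h=-\gamma+O(1/|A|)$ for large $|A|$. So $\dot A$ is bounded when $|A|$ is large, and hence $A$ is bounded on this interval.

Every limit point $a^*$ of $A$ at time $T$ lies in $\mathbb H$ and satisfies $R(s,a^*)=e^T$. Moreover, $h\ne0$ there.

- In the loss model, $h=0$ would mean $s=\gamma a^*$, which Lemma 2 excludes.
- In the delay model, part 1 gives $\operatorname{Im}h\le(1-b)\operatorname{Im}(1/I)<0$ in the limit.

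The trajectory thus remains in a compact subset of the domain of (8) as $\theta\uparrow T$. This contradicts the maximality of $T$. ∎

We can now prove the theorem. Fix $\theta>0$, and let $F=A(\cdot,\theta):\Omega_\theta\to\mathbb H$.

*Step 1: $\Omega_\theta$ contains the upper half of a disc about each $s_0>0$.*

The real trajectory of $s_0$ exists for all times, with $R_a<0$. For $s$ in a small disc about $s_0$, the solution of (8) therefore exists in $\mathbb K$ up to time $\theta$, and is holomorphic in $s$.

The function $\tilde A(s,\tau)$ is real for real $s$, and $\tilde A_s(s_0,\tau)>0$ for $0\le\tau\le\theta$. By compactness, $\operatorname{Re}\tilde A_s>0$ on a smaller disc, for all these $\tau$. Integrating vertically from the real axis gives $\operatorname{Im}\tilde A>0$ on its upper half. This proves the claim. It also shows that $F(s)$ has a real limit as $s\to s_0$.

*Step 2: $F$ is proper.*

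Suppose that $s_j\in\Omega_\theta$ and $F(s_j)\to a\in\mathbb H$. By Lemma 4(2), a subsequence converges to some $s$, and $R(s,a)=e^\theta$.

We have $s\neq0$. In the loss model, this is because $R(0,a)=1$. In the delay model, Lemma 4(1) gives $\operatorname{Im}s\ge\operatorname{Im}a$.

Lemma 4(1) also gives $0\le\arg s\le\arg a<\pi$, and Step 1 excludes $s>0$. Hence $s\in\mathbb H$.

Suppose that $T(s)\le\theta$. Then for each $\tau<T(s)$, along the subsequence,

$$\operatorname{Im}A(s,\tau)=\lim_j\operatorname{Im}A(s_j,\tau)\ge\lim_j\operatorname{Im}F(s_j)=\operatorname{Im}a>0.$$

This contradicts Lemma 4(3). So $s\in\Omega_\theta$, and $F$ is proper.

*Step 3: $F$ is a bijection, and $S$ is complete Bernstein.*

A proper holomorphic map from a nonempty open set to $\mathbb H$ takes every value the same finite number $d\ge1$ of times, counted with multiplicity.

Fix $a_0>0$. Since $R_s(S(a_0),a_0)>0$, there are discs $V$ about $a_0$ and $W$ about $S(a_0)$ with the following property. For each $a\in V$, the equation $R(s,a)=e^\theta$ has exactly one root in $W$, and this root is the local holomorphic extension of $S$.

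After shrinking $V$, all $F$-preimages of points of $V\cap\mathbb H$ lie in $W$. Indeed, suppose that $F(s_j)\to a_0$. By Lemma 4, the sequence $s_j$ is bounded and $\arg s_j\to0$. Every limit point is then a real root of $R(s,a_0)=e^\theta$, and the only such root is $S(a_0)$.

Thus each point of $V\cap\mathbb H$ has a single preimage. Choosing one that is not a critical value gives $d=1$. The inverse $F^{-1}:\mathbb H\to\mathbb H$ agrees with the local extension of $S$ near every $a_0>0$. By reflection and (F1), $S$ is complete Bernstein.

*Step 4: $I$ and $I^2$ are complete Bernstein.*

Since $S(a)>\gamma a$, the linear coefficient of $S$ in (7) is at least $\gamma$. So $I$ is complete Bernstein. It is not constant, and hence it maps $\mathbb H$ into $\mathbb H$. This holds at every level $\theta$, so $\operatorname{Im}I>0$ along every trajectory in both models.

Initially, $\operatorname{Re}I>0$. Suppose that $\operatorname{Re}I$ first vanishes at some time before $T(s)$. At that time, $I=i\xi$ with $\xi>0$. Lemma 4(1) and (3) give

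$$\frac{\xi\operatorname{Re}A}{|A|^2}=\operatorname{Im}\frac IA<0,\qquad\operatorname{Re}h=\frac{\xi\operatorname{Im}A}{|A|^2}>0 .$$

Now $\dot I=\gamma/h-\dot\gamma A$ and $\dot\gamma\ge0$. Hence $\operatorname{Re}\dot I>0$, which is impossible at a first zero.

By Step 3, every $a\in\mathbb H$ is reached by a trajectory at time $\theta$. So $I$ maps $\mathbb H$ into the open first quadrant, and $I^2$ maps $\mathbb H$ into $\mathbb H$. By (F1), $I^2$ is complete Bernstein. Since $I(0+)=0$, its representation (7) gives (4). ∎

## Appendix C. Remaining proofs

**Proof of Theorem 2.** Put $\epsilon=1/a$. Let $t(v)$ be the inverse of $t\mapsto t-(1-b)\log(1+t)$. Treating $I$ as a real parameter, define

$$\chi(v)=\frac{(1+t(v))^{I+1}}{b+t(v)}.$$

Substitution in (1) and integration by parts give

$$R\big((1-b)a+I,\,a\big)=\int_0^\infty e^{-v}\chi(\epsilon v)\,dv=\frac1b+\epsilon\int_0^\infty e^{-v}\chi'(\epsilon v)\,dv .$$

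All derivatives of $\chi$ in $(v,I,b)$ grow at most polynomially in $v$, locally uniformly in $(I,b)$. The last integral is therefore smooth in $(\epsilon,I,b)$ for $\epsilon\ge0$. At $\epsilon=0$, it equals $\chi'(0)=(bI-1+b)/b^3$. By the implicit function theorem, the idle capacity is a smooth function of $(\epsilon,b)$ up to $\epsilon=0$, where it equals $z-1$.

In particular, $I$ is bounded. Theorem 1 then gives $I=\int(1+\epsilon t)^{-1}\nu(dt)$ for a positive measure $\nu$. By monotone convergence, the moments $m_j$ of $\nu$ are finite, and $(-1)^jm_j$ is the $j$th Taylor coefficient of $I$ at $\epsilon=0$.

Differentiating $S(A(s,\theta),\theta)=s$ gives $S_\theta=aS_a/I$. Substituting $S=(1-b)a+I$ yields

$$\epsilon\,II_\theta=-\epsilon^2I_\epsilon+1-b-bI .$$

Compare the coefficients of $\epsilon^{j+1}$, and use $\partial_\theta=z\,\partial_z$. This gives (5).

By induction, $m_j$ is a polynomial in $z-1$ of degree $2j+1$ with nonnegative coefficients. A polynomial $P$ in $z-1$ of degree $d$ with nonnegative coefficients satisfies $P'\le dP/(z-1)$. Since also $(z-1)m_j\le\sum_im_im_{j-i}$, we obtain

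$$m_{j+1}\le\frac{2z^2}{z-1}\,(j+1)\sum_{i=0}^jm_im_{j-i}.$$

Using $\sum_ii!\,(j-i)!\le3\,j!$, induction gives $m_j\le(z-1)(6z^2)^jj!$. So Carleman's condition holds.

The support of $\nu$ is infinite. Otherwise we would have $S(a)=O(a)$ as $a\to0$, and then

$$R(S,a)=a^{-S}\int_0^\infty(a+t)^Se^{-t}\,dt\to1,$$

whereas $R(S,a)=z>1$. Hence (F4) applies.

Finally, (5) gives

$$m_1=z^2(z-1),\qquad m_2=z^3(z-1)(4z-1),\qquad m_3=z^4(z-1)(27z^2-15z+1).$$

Expanding (6) shows that $m_1/m_0=d_1$, $m_2/m_1=d_1+d_2$ and $m_3/m_1=(d_1+d_2)^2+d_2d_3$. These relations give the stated coefficients. ∎

**Proof of Lemma 1.** By (4), $S(a)/a=\gamma+\sqrt{U(a)/a}$ is strictly decreasing. So $A(s,\theta)/s$ is strictly increasing in $s$, and $A(\cdot,\theta)$ is strictly superadditive. Merging two rivals of $Q$ therefore raises the equilibrium value of $\theta$ and lowers $A(N_Q,\theta)$. This proves part 1.

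Part 2 holds because $\Lambda/N$ is a weighted average of $A(k,\theta)/k$ and $A(N-k,\theta)/(N-k)$.

For part 3, merging the two coalitions yields exactly $\Lambda$, so a merger never blocks. If the stated inequalities hold, no split passes the first RB-IA test. That test is also the RB-PA test under proportional payoffs. If some $Q$ violates them, it blocks the proportional configuration under both rules, because $\lambda_Q^{\hat{\mathcal P}}\ge\underline\lambda_Q$. ∎

**Proof of Theorem 3.** Let $x=\lambda(k)$ and $y=\Lambda-x$. Subscripts 1 and 2 denote evaluation at the loads $x$ and $y$, at their common level $\theta$. Primes on $S$, $I$ and $U$ denote derivatives in the load. Put $u=I/a=\sqrt{U/a}$. From $I^2=aU$,

$$2I'=u\Big(1-\frac{a|U'|}U\Big)\le u .\tag{9}$$

Differentiate $x=A(k,\theta)$ and $y=A(N-k,\theta)$ in $k$, and eliminate $d\theta/dk$. Since $A_s=1/S'$ and $A_\theta=-1/h$, we obtain

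$$\lambda'(k)=\frac{h_1/S_1'+h_2/S_2'}{h_1+h_2}\ \ge\ \frac1{\gamma+\bar I},\qquad\text{where }\ \bar I=\frac{h_1I_1'+h_2I_2'}{h_1+h_2}.$$

The inequality is Jensen's. In particular, $\lambda$ is increasing. Since $\lambda(k)/k=1/(\gamma+u_1)$, we have $\Psi'(k)>0$ whenever $\bar I<u_1$.

*Case 1: $x\le y$.* Concavity of $I$ and (9) give $I_2'\le I_1'\le u_1/2$. So $\bar I<u_1$.

*Case 2: $x>y$.* Define

$$r=\frac xy>1,\qquad\kappa=\frac{U_2}{U_1}\ge1,\qquad w=\frac{u_2}{u_1}=\sqrt{r\kappa}.$$

By (3), $h=u$ in the loss model and $h=u\,(1+(1-b)/U)$ in the delay model. In both, $h_2/h_1\le w$. Since $I_2'\ge I_1'$, equation (9) yields

$$\bar I\le\frac{I_1'+wI_2'}{1+w}=\frac{u_1}{2(1+w)}\Big(1+w^2-\frac x{U_1}\big(|U_1'|+|U_2'|\big)\Big).$$

Hence $\Psi'(k)>0$ as soon as

$$(w-1)^2-2<\frac x{U_1}\big(|U_1'|+|U_2'|\big).\tag{10}$$

We bound the right side using Theorem 1. Let

$$D=\frac{U_2-U_1}{x-y}=\int\frac{\sigma(dt)}{(x+t)(y+t)}.$$

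The Cauchy–Schwarz inequality gives $|U_1'|\,|U_2'|\ge D^2$. By (F2), $1/U=a/I^2$ is concave. Its derivative at $y$ is therefore at least its slope over $[y,x]$, which means that $|U_2'|\ge\kappa D$. Since $v+1/v$ increases for $v\ge1$, these two bounds imply

$$|U_1'|+|U_2'|\ge\Big(\kappa+\frac1\kappa\Big)D .$$

Also, $xD/U_1=r(\kappa-1)/(r-1)$. So (10) holds provided that

$$E(r,\kappa):=\frac r{r-1}(\kappa-1)\Big(\kappa+\frac1\kappa\Big)-\big(\sqrt{r\kappa}-1\big)^2+2>0 .$$

The hypothesis $x\le5\Lambda/6$ says that $r\le5$, and $E$ is decreasing in $r>1$. Write $\sqrt{5\kappa}=2+t$, so that $t>0$. Direct expansion gives

$$100\,\kappa\,E(5,\kappa)=25\,t(t-1)^2(t+2)+39+2t+10t^4+12t^5+t^6>0 .$$

This proves part 1.

Since $\lambda$ is increasing, $\Psi$ is increasing on $(0,k]$ whenever $\lambda(k)\le5\Lambda/6$. Part 2 follows by applying this to both coalitions and using Lemma 1(3). ∎

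**Proof of Theorem 4.** Suppose that $s/N\to q\in(0,1)$ and $(s-a)/N^{2/3}\to\delta>0$. Chebyshev's inequality for the gamma law gives $\Gamma(s,a)/\Gamma(s)\to1$. By (1), (2) and Stirling's formula, in both models,

$$\log R(s,a)=s\log\frac sa-(s-a)+O(\log N)\sim\frac{\delta^2}{2q}\,N^{1/3}.\tag{11}$$

Now let $k/N\to q\in(0,1)$, with loads $x$ and $y$ as in the previous proof. The spare capacities $k-x$ and $N-k-y$ add up to $N^{2/3}$, and the two values of $R$ are equal. By (11) and the monotonicity of $R$ in the load,

$$\frac{k-x}{N^{2/3}}\to\frac{\sqrt q}{\sqrt q+\sqrt{1-q}},\qquad\frac{N-k-y}{N^{2/3}}\to\frac{\sqrt{1-q}}{\sqrt q+\sqrt{1-q}}.\tag{12}$$

Hence $x/\Lambda\to q$, and

$$N^{1/3}\big(1-\Psi(k)\big)\to\frac1{q+\sqrt{q(1-q)}} .$$

The denominator has its unique maximum at $q=p^*$. If $p>p^*$, it follows that $\Psi(\lfloor p^*N\rfloor)>\Psi(\lfloor pN\rfloor)$ for large $N$. By Lemma 1(3), the duopoly is then not stable.

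Next let $p<p^*$, and suppose that the duopoly fails to be stable for infinitely many $N$. By Lemma 1(3) and Theorem 3, for each such $N$ there is a real $k\in(N/2,pN]$ with $\Psi'(k)\le0$. Pass to a subsequence along which $k/N\to q\in[1/2,p]$.

By (11), $Nb\to0$. Thus $I_1\sim k-x$ and $I_2\sim N-k-y$ in both models. Then (12) gives

$$w\to\sqrt{\frac q{1-q}}<\sqrt{\frac{p^*}{1-p^*}}=1+\sqrt2 .$$

The left side of (10) is eventually negative. So $\Psi'(k)>0$, a contradiction. ∎

**Proof of Corollary 2.** We describe a sequence of blocking moves that reaches an unblocked configuration in fewer than $2n$ steps, however payoffs are reassigned.

If there are at least three coalitions, the merger of all but one of them blocks, by Lemma 1(1) and the constant sum property. If the grand coalition is blocked, any blocking split produces a duopoly. So, unless the process has stopped, one step suffices to reach a duopoly.

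Suppose that a duopoly configuration is blocked by $Q\subsetneq C$. Then $\Psi(N_Q)>\Psi(N_C)$. Theorem 3 gives $N_C>N/2$, and Lemma 1(2) then gives $N_Q>N/2$. Let $Q$ split off, and let the other two coalitions merge. After these two steps we have a duopoly whose leader has fewer members. This can happen at most $n-2$ times.

Each prescribed move has conditional probability at least $\varepsilon$. From any configuration, the process therefore stops within $2n$ steps with probability at least $\varepsilon^{2n}$. This gives the tail bound.

The process cannot stop with three or more coalitions. It also never forms the grand coalition, since that merger yields no gain. ∎
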